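# Exact Decay Conditions for Primal and Dual Convergence of the Steepest Descent Method with Penalties in Convex Programming

Claude

*Autonomous unpublished manuscript*

We consider the inclusion $\dot u(t)\in-\partial_x f(u(t),r(t))$, where $r(t)$ is nonincreasing and tends to $0$, and $f(x,r)$ penalizes a convex program by a function from a class containing the exponential and quadratic penalties. The programs have finite convex data on $\mathbb R^n$, a nonempty bounded optimal set and a Lagrange multiplier. We determine the functions $r$ that work for all such programs. The trajectories always converge if and only if $t\,r(t)$ is bounded. The multiplier estimates always converge if and only if $\ln r(t)$ is a uniformly continuous function of $\int_0^t r$, and their limit is then characterized variationally. The two properties together force $r(t)$ to be of order $1/t$, and both hold for $r(t)=c/(1+t)$. For the exponential penalty and data with locally Lipschitz gradients, the exact condition for primal convergence is $\int^\infty (r\ln r)^2dt<\infty$.

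**Keywords:** convex programming, exponential penalty, steepest descent, Lagrange multipliers, non-autonomous evolution equations.

**2020 Mathematics Subject Classification:** 90C25, 34A60, 37N40, 49M37.

## 1. Introduction

This paper concerns the convex program

$$(P)\qquad v=\min_{x\in\mathbb R^n}\{f_0(x): f_i(x)\le 0,\ i=1,\dots,m\}$$

and the evolution equation

$$(E)\qquad \dot u(t)\in-\partial_xf(u(t),r(t)),\qquad u(0)=u_0,$$

which couples steepest descent with the penalty function

$$f(x,r)=f_0(x)+r\sum_{i=1}^m\theta\big(f_i(x)/r\big).$$

The main example is $\theta=\exp$. Each trajectory comes with the multiplier estimates

$$\lambda_i(t)=\theta'\big(f_i(u(t))/r(t)\big).$$

The function $r(t)\downarrow0$ has to be chosen in advance. We ask which choices make $u(t)$ and $\lambda(t)$ converge when essentially nothing is known about the data beyond convexity.

For linear programs with the exponential penalty, Cominetti [9] proved that $u(t)$ converges if $r$ decays fast enough. He also proved convergence if $r$ decays slowly enough, and in that case he identified the limit. The slow regime was developed in [4] under strong convexity and hypotheses on the path of minimizers. Baillon and Cominetti [8] then showed that linear programs need no condition on the rate, and gave sufficient conditions for dual convergence. Discrete results for linear problems appear in [2] and, for optimal transport, in [13]. Cominetti and Courdurier [10] treated general penalties and nonlinear programs under additional hypotheses.

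For general convex data, the primal results known to us require an integrable approximation error [3], [5], [11], which here amounts to $\int_0^\infty r<\infty$. On the dual side, the multipliers attached to the exact minimizers of $f(\cdot,r)$ converge to a distinguished multiplier $\lambda^*$ [7]. Alvarez, Carrasco and Champion [1] obtained this limit for algorithms whose objective values are accurate enough.

We give necessary and sufficient conditions, under the standing assumptions of section 2. Following [9] we speak of fast and slow decay, although our conditions are different ones:

$$\text{Fast Decay:}\qquad \sup_{t\ge0}\ t\,r(t)<\infty,$$

$$\text{Slow Decay:}\qquad \forall\varepsilon>0\ \ \exists\delta>0\ \ \forall s\le t:\quad \int_s^t r\le\delta\ \Longrightarrow\ r(s)\le(1+\varepsilon)\,r(t).$$

| Required for every program and every $u_0$ | Exact condition | For $r=(1+t)^{-a}$, $a>0$ |
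|---|---|---|
| $u(t)$ converges | Fast Decay | $a\ge1$ |
| $\lambda(t)$ converges | Slow Decay | $a\le1$ |
| $u(t)$ converges, for $\theta=\exp$ and data with locally Lipschitz gradients | $\int^\infty(r\ln r)^2dt<\infty$ | $a>1/2$ |

Thus no integrable $r$ guarantees dual convergence, while $r(t)=c/(1+t)$ gives both primal and dual convergence. This needs no smoothness, uniqueness, strict complementarity or growth condition.

The main tool is Lemma 3.2. Earlier proofs compare $u(t)$ with a prescribed curve of almost optimal points. We build the comparison point from rescaled past positions of the trajectory itself, and the errors then telescope. Our primal counterexamples use alternating tilts along the optimal set, in the spirit of the zigzagging central paths of [12].

Section 2 collects the properties of the penalty that we need. Sufficiency of the two decay conditions is proved in section 3 and necessity in section 4. Section 5 deals with smooth programs, and section 6 with a discrete scheme.

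## 2. Preliminaries

The following assumptions are in force throughout.

**(H1)** The functions $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex, and the optimal set $S$ of $(P)$ is nonempty and bounded. With $L(x,\lambda)=f_0(x)+\sum\lambda_if_i(x)$, the set of multipliers

$$\Lambda=\{\lambda\ge0: L(x,\lambda)\ge v\text{ for all }x\}$$

is nonempty. The last requirement follows from Slater's condition.

**(H2)** The function $\theta:\mathbb R\to[0,\infty)$ is convex and of class $C^1$, it tends to $0$ at $-\infty$, and $\theta'$ is strictly increasing and unbounded on $[0,\infty)$. Examples are $\exp(s)$ and $s_+^2/2$.

**(H3)** The function $r:[0,\infty)\to(0,\infty)$ is locally Lipschitz and nonincreasing, and tends to $0$.

By (H2), $\theta$ is nondecreasing. Its conjugate $\theta^*$ has domain $[0,\infty)$, where it is continuous, strictly convex and coercive. Hence

$$H(\lambda)=\sum_{i=1}^m\theta^*(\lambda_i)$$

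has a unique minimizer $\lambda^*$ on $\Lambda$. For the exponential penalty $H(\lambda)=\sum\lambda_i(\ln\lambda_i-1)$, so $\lambda^*$ is the multiplier of maximal entropy.

We shall work with the normalized gap

$$\psi(x,r)=\frac{f(x,r)-v}{r}+H(\lambda^*)=\frac{L(x,\lambda^*)-v}{r}+\sum_{i=1}^mG_i\big(f_i(x)/r\big),\tag{2.1}$$

where $G_i(s)=\theta(s)+\theta^*(\lambda_i^*)-\lambda_i^*s\ge0$. The function $\psi$ is nonnegative and convex in $x$. Parts (c) and (d) of the next lemma are versions of facts from [1] and [7].

**Lemma 2.1.**

(a) *If $z\in S$ and $0<\tau\le1$, then $\psi(z+\tau(x-z),\tau r)\le\psi(x,r)$.*

(b) *For each $M$ there is $C$ such that $\psi(x,r)\le M$ implies $|f_0(x)-v|\le Cr$ and $f_i(x)\le Cr$ for $i\ge1$.*

(c) *If $\psi(x_k,r_k)\to0$, then $\theta'(f_i(x_k)/r_k)\to\lambda_i^*$ for $i\ge 1$.*

(d) $\inf\{\psi(x,r):x\in\mathbb R^n,\ r>0\}=0$.

**Proof.** (a) At $y=z+\tau(x-z)$, convexity gives $f_0(y)-v\le\tau(f_0(x)-v)$ and $f_i(y)\le\tau f_i(x)$. It remains to use the monotonicity of $\theta$.

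(b) Since $G_i(s)\to\infty$ as $s\to\infty$, (2.1) bounds $f_i(x)/r$ from above. The bound for $f_0$ follows from $v-\sum\lambda_i^*f_i(x)\le f_0(x)\le f(x,r)$.

(c) The numbers $s_k=f_i(x_k)/r_k$ are bounded above, and $G_i(s_k)\to0$. The derivative $G_i'=\theta'-\lambda_i^*$ is uniformly continuous on each half-line $(-\infty,C]$. If $|G_i'(s_k)|$ stayed away from $0$ along a subsequence, a displacement of fixed small size would make $G_i$ negative. Hence $G_i'(s_k)\to0$.

(d) Let $\mathcal C\subset\mathbb R^{1+m}$ be the closed cone generated by the convex set

$$\{a:\ a_0\ge f_0(x)-v\text{ and }a_i\ge f_i(x)\ (i\ge1)\text{ for some }x\},$$

and let $\Theta(a)=a_0+\sum_{i\ge1}\theta(a_i)$. Since $\Theta$ is continuous and nondecreasing in each variable, $\inf\psi=\inf_{\mathcal C}\Theta+H(\lambda^*)$. Since $\Theta$ is finite and convex, Fenchel duality [14, Thm. 31.4] gives $\inf_{\mathcal C}\Theta=-\inf_{\mathcal C^*}\Theta^*$, where $\mathcal C^*$ is the positive dual cone. Now $\Theta^*(\nu_0,\nu)$ equals $H(\nu)$ if $\nu_0=1$ and $+\infty$ otherwise. Moreover $(1,\nu)\in\mathcal C^*$ exactly when $\nu\in\Lambda$. Thus $\inf_{\mathcal C}\Theta=-H(\lambda^*)$. □

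## 3. The steepest descent method

Solutions of $(E)$ are locally absolutely continuous and satisfy the inclusion almost everywhere. Writing $\Psi(t)=\psi(u(t),r(t))$, the subgradient inequality reads

$$\langle\dot u(t),u(t)-y\rangle\le r(t)\big[\psi(y,r(t))-\Psi(t)\big]\qquad\text{for all }y\in\mathbb R^n.\tag{3.1}$$

We begin with a standard fact which holds for any rate of decay.

**Theorem 3.1.** *For every $u_0$, $(E)$ has a unique solution on $[0,\infty)$. It is locally Lipschitz, and $\operatorname{dist}(u(t),S)\to0$.*

**Proof.** The right-hand side of $(E)$ is upper semicontinuous and locally bounded, with nonempty compact convex values. Local Lipschitz solutions therefore exist [6, Ch. 2], and they are unique by monotonicity. For $z\in S$ we have $\psi(z,r)\le m\theta(0)+H(\lambda^*)$, so (3.1) with $y=z$ excludes blow-up in finite time.

Let $d=\operatorname{dist}(\cdot,S)$ and $\delta>0$. If $x_k\to x$, $r_k\to0$ and $\limsup f(x_k,r_k)\le v$, then $x\in S$, because $\theta$ is nonnegative and superlinear at $+\infty$. By compactness there is $c>0$ such that, for small $r$, we have $f(\cdot,r)\ge v+2c$ on $\{d=\delta\}$ and $f(\cdot,r)\le v+c$ on $S$. Convexity extends the first bound to $\{d\ge\delta\}$.

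Take for $y$ in (3.1) the projection of $u(t)$ onto $S$. For large $t$ we get $\frac{d}{dt}\frac12d(u)^2\le-c$ almost everywhere on $\{d(u)\ge\delta\}$. Hence $d(u(t))\le\delta$ eventually. □

The next estimate bounds the possible increase of the distance to an optimal solution. Its error terms can be made arbitrarily small even when $\int_0^\infty r=\infty$.

**Lemma 3.2.** *Suppose that $t\,r(t)\le K/2$ for all $t$. Let $z\in S$, $x\in\mathbb R^n$ and $\rho>2r(s)$. Then for all $t\ge s$,*

$$\|u(t)-z\|^2\le\|u(s)-z\|^2+\frac{r(s)}{\rho-r(s)}\|u(s)-x\|^2+2K\psi(x,\rho).\tag{3.2}$$

**Proof.** After a translation we may assume $z=0$. For $t\ge s$ put

$$a(t)=r(t)\Big(\frac1\rho+\frac{t-s}K\Big),\qquad \mu=\frac a{1-a},\qquad\kappa=\frac r{K(1-a)}.$$

The hypotheses give $0<a<1$. Define $w$ and $\gamma$ by the linear equations

$$\dot w=\frac\kappa a(u-w),\quad w(s)=x,\qquad\qquad\dot\gamma=\kappa(\Psi-\gamma),\quad\gamma(s)=\psi(x,\rho).$$

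**Step 1:** *We have $0\le\psi(a(t)w(t),r(t))\le\gamma(t)$.*

Let $\eta=aw/r$. The derivative of $a/r$ is $1/K=\kappa(1-a)/r$, so

$$\dot\eta=\frac{\kappa(1-a)}r\,w+\frac\kappa r(u-w)=\kappa\Big(\frac ur-\eta\Big),\qquad\eta(s)=\frac x\rho.$$

Thus $\eta$ and $\gamma$ solve the same averaging equation. By variation of constants, $(\eta(t),\gamma(t))$ is an average, with respect to a probability measure, of the pairs

$$\big(x/\rho,\ \psi(x,\rho)\big)\qquad\text{and}\qquad\big(u(\tau)/r(\tau),\ \Psi(\tau)\big),\quad s\le\tau\le t.$$

Since $r(t)\le r(\tau)<\rho$, Lemma 2.1(a) places all these pairs in the epigraph of the convex function $\xi\mapsto\psi(r(t)\xi,r(t))$. Their average lies there too, which is the claim.

**Step 2:** *The function $\mathcal E=\frac12\|u\|^2+\frac\mu2\|u-w\|^2+K\gamma$ is nonincreasing.*

Step 1 and (3.1) with $y=aw$ give

$$\langle\dot u,u-aw\rangle\le r(\gamma-\Psi)=-K(1-a)\dot\gamma.$$

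As $u-aw=(1-a)u+a(u-w)$, division by $1-a$ yields

$$\langle\dot u,u\rangle+\mu\langle\dot u,u-w\rangle+K\dot\gamma\le0.$$

Using the equation for $w$, we obtain

$$\dot{\mathcal E}\le\Big(\frac{\dot\mu}2-\frac{\mu\kappa}a\Big)\|u-w\|^2.$$

Since $\dot r\le0$ we have $\dot a\le r/K$, and therefore

$$\dot\mu=\frac{\dot a}{(1-a)^2}\le\frac r{K(1-a)^2}=\frac{\mu\kappa}a.$$

Hence $\dot{\mathcal E}\le0$. The inequality $\frac12\|u(t)\|^2\le\mathcal E(t)\le\mathcal E(s)$ is (3.2). □

**Theorem 3.3.** *Under Fast Decay, $u(t)$ converges to a point of $S$.*

**Proof.** By Theorem 3.1 there are $s_k\to\infty$ and $z\in S$ with $u(s_k)\to z$. Fix $x$ and $\rho$, apply (3.2) with $s=s_k$, and let $k\to\infty$. This gives

$$\limsup_{t\to\infty}\|u(t)-z\|^2\le2K\psi(x,\rho).$$

By Lemma 2.1(d), the right-hand side can be made arbitrarily small. □

We turn to Slow Decay. It holds whenever $|\dot r|\le Cr^2$, since then $\ln(r(s)/r(t))\le C\int_s^tr$. It also implies

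$$\liminf_{t\to\infty}\ t\,r(t)>0.\tag{3.3}$$

Indeed, let $\delta$ correspond to $\varepsilon=1$, and for large $t$ choose $s<t$ with $r(s)=3r(t)$. Then $\delta<\int_s^tr\le3t\,r(t)$.

**Theorem 3.4.** *Under Slow Decay, $\lambda(t)\to\lambda^*$. Moreover, $f_0(u(t))-v$ and the constraint violations $f_i(u(t))_+$ are $O(r(t))$.*

**Proof.** By Lemma 2.1 it is enough to show that $\Psi(t)\to0$.

**Step 1:** *There is $B>0$ such that $\dot\Psi\le B|\dot r|/r$ almost everywhere on $\{\Psi\le1\}$.*

The function $\Psi$ is locally Lipschitz. Take a time $t$ at which $u$, $r$ and $\Psi$ are differentiable and $(E)$ holds. Inequality (3.1) with $y=u(t-h)$ gives, as $h\downarrow0$,

$$\Psi(t)-\psi(u(t-h),r(t))\le-h\|\dot u(t)\|^2/r(t)+o(h).$$

Since $\partial_r\psi$ is jointly continuous, it follows that $\dot\Psi\le\dot r\,\partial_r\psi(u,r)$. The identity $s\theta'(s)=\theta(s)+\theta^*(\theta'(s))$ shows that

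$$-r\,\partial_r\psi(u,r)=\Psi+H(\lambda(t))-H(\lambda^*).$$

When $\Psi\le1$, Lemma 2.1(b) gives $0\le\lambda_i(t)\le\theta'(C)$, so this expression is bounded.

**Step 2:** *$\Psi$ is small at some time shortly before $t$.*

Fix $\varepsilon>0$ with $(2+B)\varepsilon<1$, and let $\delta$ be given by Slow Decay. Choose $(x,\rho)$ with $\psi(x,\rho)\le\varepsilon$. By (3.3) we have $\int_0^\infty r=\infty$. For large $t$ we may therefore define $s<t$ by $\int_s^tr=\delta$, and $s\to\infty$ as $t\to\infty$.

Let $z$ be the projection of $u(s)$ onto $S$, and put

$$y(\tau)=z+\frac{r(\tau)}\rho(x-z),\qquad s\le\tau\le t.$$

For large $t$, Lemma 2.1(a) gives $\psi(y(\tau),r(\tau))\le\varepsilon$. As $u$ and $S$ are bounded, (3.1) implies

$$\frac d{d\tau}\tfrac12\|u-y\|^2\le r(\varepsilon-\Psi)+C|\dot r|,$$

with $C$ independent of $t$. Integrating and using Theorem 3.1, we find

$$\int_s^tr\Psi\le\varepsilon\delta+\tfrac12\|u(s)-y(s)\|^2+Cr(s)=\varepsilon\delta+o(1).$$

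So for large $t$ there is $\sigma\in[s,t]$ with $\Psi(\sigma)\le2\varepsilon$.

**Step 3:** *Conclusion.*

Slow Decay gives $\int_\sigma^t|\dot r|/r\le\ln(1+\varepsilon)\le\varepsilon$. By Step 1, $\Psi$ cannot reach the value $1$ on $[\sigma,t]$, and $\Psi(t)\le(2+B)\varepsilon$. Since $B$ does not depend on $\varepsilon$, we conclude that $\Psi(t)\to0$. □

## 4. Necessity of the decay conditions

In this section $\theta$ and $r$ are given, and we construct the program.

**Theorem 4.1.** *If Fast Decay fails, there is a program in $\mathbb R^2$ satisfying (H1) and Slater's condition, with a $C^1$ objective and one linear constraint, for which no solution of $(E)$ converges.*

**Proof.** Put $\ell=\theta'(1)+2$, and define $b>1$ by $\theta'(b)=\ell+1$. Since $t\,r(t)$ is unbounded, we can choose $t_k\uparrow\infty$ so that the numbers $\rho_k=r(t_k)/5$ satisfy

$$\rho_kt_k\ge4^k,\qquad b\,r(t_k/4)<\rho_{k-1}/2\quad(k\ge2).$$

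Let $\chi$ be a convex $C^1$ function which vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$. We minimize

$$f_0(p,q)=-\ell q+\operatorname{dist}(p,[-1,1])^2+\sum_{j\ge1}2^{-j}\rho_j\,\chi\Big(\frac q{\rho_j}-2-(-1)^jp\Big)$$

subject to $q\le0$. The differentiated series converges uniformly, so $f_0$ is convex and $C^1$. The optimal set is $S=[-1,1]\times\{0\}$.

Let $(p(t),q(t))$ solve $(E)$. By Theorem 3.1 it is bounded, and $|p|\le3/2$ eventually. The derivative of the series with respect to $q$ lies in $[0,1]$. Hence $\dot q\ge1$ when $q\le r$, and $\dot q\le-1$ when $q\ge br$. Since $r$ is nonincreasing, we get $r(t)\le q(t)\le b\,r(t/2)$ for large $t$. For large $k$, therefore,

$$5\rho_k\le q(t)<\rho_{k-1}/2\qquad\text{on }[t_k/2,t_k].$$

On this interval the argument of $\chi$ is negative for $j<k$ and exceeds $1$ for $j\ge k$. The series thus contributes $\sum_{j\ge k}(-1)^j2^{-j}\rho_j$ to $\dot p$. This sum has sign $(-1)^k$ and modulus at least $2^{-k-1}\rho_k$. It follows that

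$$(-1)^k\dot p\ge2^{-k-1}\rho_k\qquad\text{whenever }(-1)^kp<1.$$

As $2^{-k-1}\rho_k\,t_k/2\to\infty$, we obtain $(-1)^kp(t_k)\ge1$ for all large $k$. □

**Theorem 4.2.** *If Slow Decay fails, there is a program in $\mathbb R^3$ satisfying (H1) and Slater's condition, with one constraint and a unique optimal solution, such that $\lambda(t)$ fails to converge for every $u_0$ outside a plane.*

**Proof.** **Step 1:** *The program.*

By continuity of $r$, there are $\varepsilon>0$ and $s_k<t_k$ with

$$r(s_k)=(1+\varepsilon)r(t_k),\qquad\int_{s_k}^{t_k}r\to0.$$

Then $r(s_k)(t_k-s_k)\to0$, and continuity forces $s_k\to\infty$. Put $\alpha_k=2r(s_k)$ and $T_k=1/\alpha_k$. Passing to a subsequence, we may assume

$$r(s_k)(t_k-s_k)\le8^{-k},\qquad\alpha_{k+1}\le\min\{\alpha_k/4,\ r(2T_k)\}.\tag{4.1}$$

Let $g$ be the even function with $g(0)=0$ and $g(2^{-k})=\alpha_k$ for $k\ge1$, interpolated linearly and extended beyond $1/2$ with the last slope. Its slope $\sigma_k$ on $[2^{-k-1},2^{-k}]$ satisfies

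$$2^k\alpha_k\le\sigma_k\le2^{k+1}\alpha_k.$$

Hence $\sigma_{k+1}\le\sigma_k$, so $g$ is convex. Also $\sigma_k=O(2^{-k})$, so the subgradients of $g$ at $p$ are $O(|p|)$.

With $\ell=\theta'(1)>0$, let

$$f_0(p,q,y)=-\ell q+(\ell+1)y_+,\qquad f_1(p,q,y)=\max\{q,g(p)\}-y.$$

Slater's condition holds. At feasible points $f_0=\ell(y-q)+y\ge0$, and $S=\{0\}$. Equation $(E)$ takes the form

$$\dot p\in-\nu\,\partial g(p),\qquad\dot q=\ell-\lambda+\nu,\qquad\dot y\in\lambda-(\ell+1)\,\partial(y_+),$$

where $0\le\nu(t)\le\lambda(t)$, and $\nu=0$ when $q>g(p)$.

Take $p(0)\ne0$, say $p(0)>0$. Then $p$ is nonincreasing, and it stays positive by the bound on $\partial g$. By Theorem 3.1, $(p,q,y)\to0$.

Suppose that $\lambda(t)\to\bar\lambda\in\mathbb R$. Since $q$ is bounded,

$$\frac1t\int_0^t\nu\ \longrightarrow\ \bar\lambda-\ell.\tag{4.2}$$

In particular $\bar\lambda\ge\ell$. As $\dot y=\lambda$ when $y<0$, we have $y\ge0$ eventually.

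**Step 2:** *The case $\bar\lambda>\ell$ is impossible.*

If $p(T_k)>2^{-k-1}$, then

$$p(0)\ge\sigma_k\int_0^{T_k}\nu\ge\frac{2^k}{T_k}\int_0^{T_k}\nu,$$

which (4.2) excludes for large $k$. Hence $g(p)\le\alpha_{k+1}\le r$ on $[T_k,2T_k]$.

On the other hand, $\lambda>\theta'(1)$ and $y\ge0$ imply $\max\{q,g(p)\}>r$. Thus $q>g(p)$ and $\nu=0$ on $[T_k,2T_k]$ for all large $k$. This contradicts (4.2).

**Step 3:** *The case $\bar\lambda=\ell$ is impossible.*

Now the equation for $y$ gives $y=0$ eventually. Since $\theta'$ is strictly increasing near $1$, we get

$$\max\{q,g(p)\}=(1+o(1))\,r.$$

The closed set of times at which $g(p)\ge q$ is unbounded, since otherwise $p$ would end at a positive constant. Let $t'$ be its last element in $[0,t]$. Then $t'\to\infty$ and $p(t)=p(t')$, so $g(p(t))=(1+o(1))r(t')$. As $r(t')\ge r(t)$, this and the previous display give

$$g(p(t))=(1+o(1))\,r(t).\tag{4.3}$$

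In particular $g(p(s_k))<\alpha_k$ for large $k$. The slopes of $g$ met during $[s_k,t_k]$ are then at most $\sigma_k\le2^{k+2}r(s_k)$. By (4.1),

$$g(p(s_k))-g(p(t_k))\le(\sup\lambda)\,\sigma_k^2\,(t_k-s_k)=o(r(s_k)).$$

But (4.3) makes the left-hand side equal to $\big(\frac\varepsilon{1+\varepsilon}+o(1)\big)r(s_k)$, a contradiction. □

Combining sections 3 and 4 with (3.3), we obtain the announced characterization.

**Corollary 4.3.** *Let $\theta$ and $r$ satisfy (H2) and (H3).*

(i) *$u(t)$ converges for every program satisfying (H1) and every $u_0$ if and only if Fast Decay holds.*

(ii) *$\lambda(t)$ converges for every such program and every $u_0$ if and only if Slow Decay holds. The limit is then $\lambda^*$.*

*If both properties hold, then $0<\liminf t\,r(t)\le\limsup t\,r(t)<\infty$. Both hold for $r(t)=c/(1+t)$ with any $c>0$.*

## 5. Smooth programs

The objective in Theorem 4.1 is only $C^1$. With Lipschitz gradients the primal threshold moves, and for the exponential penalty it can again be found exactly. The sufficiency proof follows the comparison method of [8], [9].

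**Theorem 5.1.** *Let $\theta=\exp$. Then $u(t)$ converges for every $u_0$ and every program satisfying (H1) whose data have locally Lipschitz gradients, if and only if*

$$\int_0^\infty\big(r(t)\ln r(t)\big)^2dt<\infty.\tag{5.1}$$

**Proof.** **Step 1:** *Sufficiency.*

Let $z\in S$ be a cluster point of $u$. Put $g_i=\nabla f_i(z)$, $J=\{i\ge1:f_i(z)=0\}$ and $J_+=\{i:\lambda_i^*>0\}\subset J$. The set $\Lambda$ consists of the vectors $\lambda\ge0$ supported in $J$ with $g_0+\sum\lambda_ig_i=0$. It is thus the dual optimal set of the linear program

$$\min_\xi\{\langle g_0,\xi\rangle:\langle g_i,\xi\rangle\le0,\ i\in J\}.$$

Since $\theta^*$ has slope $-\infty$ at $0$, every element of $\Lambda$ vanishes outside $J_+$. Strict complementarity for this linear program then provides $\xi_1$ with

$$\langle g_i,\xi_1\rangle=0\quad(i\in J_+),\qquad\langle g_i,\xi_1\rangle\le-1\quad(i\in J\setminus J_+).$$

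The optimality condition for $\lambda^*$ provides $\xi_0$ with $\langle g_i,\xi_0\rangle=\ln\lambda_i^*$ for $i\in J_+$. Let

$$y(r)=z+r\xi_0+r\ln(1/r)\,\xi_1.$$

We estimate the terms of (2.1) at $y(r)$ as $r\to0$. The first is $O(r\ln^2r)$, because $z$ minimizes $L(\cdot,\lambda^*)$ with value $v$. For $i\in J_+$ we have $f_i(y(r))/r=\ln\lambda_i^*+O(r\ln^2r)$, and $G_i$ vanishes at $\ln\lambda_i^*$. For $i\notin J_+$ the term is $\exp(f_i(y(r))/r)=O(r)$. Altogether $\psi(y(r),r)=O(r\ln^2r)$.

By (3.1) and the boundedness of $u$, for large $t$,

$$\frac d{dt}\tfrac12\|u-y(r)\|^2\le C(r\ln r)^2+C\Big\|\frac d{dt}y(r(t))\Big\|.$$

The right-hand side is integrable, since the curve $y$ has finite length. So $\|u(t)-z\|$ has a limit, which must be $0$.

**Step 2:** *A program for the converse.*

Assume that (5.1) fails, and put

$$b(t)=\tfrac12r(t)\ln(1/r(t)),\qquad Q(t)=\max\{\sqrt{r(t/2)},\ \exp(-t/14)\}.$$

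For large $t$ both functions are nonincreasing and tend to $0$, and $0<b\le Q$. Starting from $\rho_0=1$ and a large $t_0$, choose successively $t_{k-1}<s_k<t_k$ and $\rho_k$ with

$$Q(s_k)<\rho_{k-1}/2,\qquad\int_{s_k}^{t_k}b^2\ge k,\qquad\rho_k=b(t_k)/7.$$

Then $\rho_k\downarrow0$. Let $\omega(\rho)=(-1)^k$ on $(\rho_k,\rho_{k-1}]$, and define the convex function

$$F(p,q)=\operatorname{dist}(p,[-1,1])^2+\int_0^1\big(q-\rho(2+\omega(\rho)p)\big)_+\,d\rho.$$

For $|p|<2$ the gradient of the integral is

$$\int_A(-\rho\,\omega(\rho),\,1)\,d\rho,\qquad A=\{\rho\in(0,1):\rho<q/(2+\omega(\rho)p)\}.$$

It is locally Lipschitz there, because the two thresholds $q/(2\pm p)$ are.

To obtain this regularity everywhere, let $M$ be a smooth convex function on $\mathbb R^2$, nondecreasing in each variable, with $M\ge\max$ and with equality when the arguments differ by at least $1$. For large $N$, the function

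$$f_0(x)=M\big(F(x),\,N(\|x\|^2-3)\big)$$

equals $F$ for $\|x\|\le3/2$ and is quadratic for $\|x\|\ge1.9$. It is therefore convex with locally Lipschitz gradient. We impose the constraint $-q\le0$. Slater's condition holds and $S=[-1,1]\times\{0\}$.

**Step 3:** *No trajectory converges.*

By Theorem 3.1, every trajectory eventually satisfies $\|(p,q)\|\le3/2$ and $q\le1$. Then

$$\dot q=\exp(-q/r)-|A|,\qquad(0,2q_+/7)\subset A\subset(0,2q_+).$$

For large $t$ and $q\le b$, this gives $\dot q\ge\sqrt r-2b\ge\sqrt r/2$. The failure of (5.1) implies $\int_0^\infty\sqrt r=\infty$, so $q\ge b$ eventually. For $t\ge s$ with $s$ large and $q\ge\sqrt{r(s)}$, it gives $\dot q\le-q/7$. Taking $s=t/2$, we get $q\le Q$ eventually.

Hence, on $[s_k,t_k]$ with $k$ large, we have $A\subset(0,\rho_{k-1})$ and

$$(-1)^k\int_A\rho\,\omega(\rho)\,d\rho\ \ge\ \int_0^{2q/7}\rho\,d\rho-2\int_0^{\rho_k}\rho\,d\rho\ =\ \frac{2q^2}{49}-\rho_k^2\ \ge\ \frac{b^2}{49}.$$

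So $(-1)^k\dot p\ge b^2/49$ on this interval whenever $(-1)^kp<1$. Therefore $(-1)^kp(t_k)\ge1$ for all large $k$. □

## 6. A discrete scheme

Corollary 4.3 suggests a rule for algorithms: take the penalty parameter inversely proportional to the sum of the step sizes. Let $c>0$ and $h_k>0$, put

$$t_k=h_1+\dots+h_k,\qquad r_k=c/t_k,$$

and consider the proximal iteration

$$u_k=\operatorname*{argmin}_x\Big\{f(x,r_k)+\frac1{2h_k}\|x-u_{k-1}\|^2\Big\}.$$

The energy used below is related to those in the analysis of rates for smoothing methods [15].

**Theorem 6.1.** *Assume (H1), (H2) and $t_k\to\infty$. Then $u_k$ converges to a point of $S$, and $\theta'(f_i(u_k)/r_k)\to\lambda_i^*$ for $i\ge1$. The objective error and the constraint violations are $O(1/t_k)$.*

**Proof.** With $\Psi_k=\psi(u_k,r_k)$, the optimality of $u_k$ implies

$$\tfrac12\|u_k-y\|^2-\tfrac12\|u_{k-1}-y\|^2\le h_kr_k\big[\psi(y,r_k)-\Psi_k\big]\quad\text{for all }y.\tag{6.1}$$

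Let $z\in S$, $k\ge2$, $\tau=r_k/r_{k-1}$ and $y=z+\tau(u_{k-1}-z)$. The left-hand side of (6.1) equals

$$\frac{1-\tau}2\big(\|u_k-z\|^2-\|u_{k-1}-z\|^2\big)+\frac\tau2\|u_k-u_{k-1}\|^2.$$

Since $h_kr_k=c(1-\tau)$, Lemma 2.1(a) bounds the right-hand side by $c(1-\tau)(\Psi_{k-1}-\Psi_k)$. Hence

$$\mathcal E_k(z)=\tfrac12\|u_k-z\|^2+c\Psi_k$$

is nonincreasing. It follows that $u_k$ and $\Psi_k$ are bounded. Lemma 2.1(b) gives the rates and shows that all cluster points lie in $S$.

If $z$ and $z'$ are cluster points, the convergence of $\mathcal E_k(z)-\mathcal E_k(z')$ shows that $\langle u_k,z-z'\rangle$ converges, so $z=z'$. Thus $u_k\to z$, and then $\Psi_k$ converges as well.

Finally fix $(x,\rho)$ and use (6.1) for large $k$ with $y_k=z+(r_k/\rho)(x-z)$. Since $u_k$ is bounded and $\sum\|y_{k+1}-y_k\|<\infty$, the partial sums of

$$\sum_kh_kr_k\big[\Psi_k-\psi(x,\rho)\big]$$

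are bounded above. But $t_k\to\infty$ implies $\sum h_k/t_k=\infty$, so $\lim\Psi_k\le\psi(x,\rho)$. Parts (d) and (c) of Lemma 2.1 complete the proof. □

**Remark 6.2.** The iteration entered only through (6.1). This inequality also holds for the explicit step $u_k=u_{k-1}-h_k\nabla_xf(u_{k-1},r_k)$ when $\nabla_xf(\cdot,r_k)$ is $1/h_k$-Lipschitz, so Theorem 6.1 covers that method too.

**Remark 6.3.** Our conditions are exact for the stated classes of programs. A particular program may allow other rates, as linear programs do [8]. Barrier functions are excluded by (H2), and we have not identified the primal limit.
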